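# Memory–Regret Trade-offs for Hierarchical Inference with Reactive Offloading Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a device runs a small model and offloads a sample to a server when the model's confidence is below a threshold, which can be learned online. To fit on a small device, the Hedge-HI-Restart algorithm of Al-Atat et al. freezes a sample of about $\sqrt T$ thresholds, where $T$ is the number of rounds. We ask how much a device has to remember when the offloading costs react to its earlier decisions. Freezing as many thresholds as fit in $M$ bits leaves an error of order $T/M$. We prove that the optimal regret is instead $\tilde\Theta(\sqrt T+T/M^2)$. Hence $\tilde\Theta(T^{1/4})$ bits are necessary and sufficient for $\tilde O(\sqrt T)$ regret. Our algorithm, Hedge-Sketch, receives feedback only when it offloads and does not know the confidence distribution. The lower bound holds even with full feedback. The quadratic gain requires private memory: if the environment can read the device's state, the optimal regret is $\tilde\Theta(\sqrt T+T/M)$.

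## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**; *Sketching and sampling*.

## KEYWORDS

Hierarchical Inference, Bounded Memory, Adaptive Adversary, Branching Experts

## 1 INTRODUCTION

Sensors and micro-controllers can now run small Deep Learning (DL) models, but these models are much less accurate than the ones hosted on servers. Hierarchical Inference (HI) combines the two. The device classifies each sample locally and uses the model's confidence to decide whether to pay for a remote inference. In the HI Learning (HIL) problem [12], the device makes these decisions online and competes with the best fixed confidence threshold.

The learner must itself fit on the device. Al-Atat, Datta, Moharir, and Champati [1] observed that every new confidence value creates a new expert, so the state of their Hedge-HI algorithm keeps growing. Their remedy, Hedge-HI-Restart, freezes the expert set after $\tau\approx\sqrt T$ rounds. Its analysis assumes that an optimal threshold appears in the sample with high probability. Without that assumption, the optimal threshold may lie in a gap of probability about $1/\tau$, which adds about $T/\tau$ to the regret. The choice $\tau\approx\sqrt T$ makes this error comparable to the unavoidable $\sqrt T$ regret.

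Is $\sqrt T$ the right amount to remember? We study this question when the losses may depend on the device's past decisions, as they do if the server sets prices according to demand. The model of [1] already allows costs that are correlated across time. With unlimited memory, exponential weights tolerates reactive costs as well. With limited memory, the device's decisions reveal what it remembers, and the environment can exploit what it has forgotten.

Our contributions are as follows. Here $M$ is the number of bits kept between rounds.

– We show that every algorithm has regret $\Omega(\sqrt T+T/M^2)$. This holds with full feedback, with i.i.d. samples and local errors, and with only the offloading cost reacting.

– We propose Hedge-Sketch and prove that its regret is $\tilde O(\sqrt T+T/M^2)$. It needs no feedback on accepted samples and no assumption on the optimal threshold. Compared with a frozen sample, the memory needed for $\tilde O(\sqrt T)$ regret falls from $\sqrt T$ to $T^{1/4}$.

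– We show that the optimal regret becomes $\tilde\Theta(\sqrt T+T/M)$ if the environment can read the memory. A budget of $\sqrt T$ is therefore the right one for a device that keeps no secrets.

## 2 RELATED WORKS

We review work on HIL, then work on learning with limited memory, and finally the techniques that we borrow.

### 2.1 Online Learning for HI

HIL was introduced in [12] and extended to multiple devices in [4]. The algorithms of [1] have regret of order $T^{2/3}$, up to factors that depend on the number of distinct confidence values. Logarithmic regret is obtained in [6] for i.i.d. costs and an accuracy that increases with confidence, using memory linear in the number of confidence values.

The feedback in HIL is known as *apple tasting* [11]. With $N$ experts and unlimited memory, it admits $O(\sqrt{T\log N})$ regret [3, 15]. Running such an algorithm on a frozen sample gives $\tilde O(\sqrt T+T/M)$. This is the best bound for reactive losses that we know how to derive from earlier work.

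### 2.2 Prediction with Expert Advice in Small Memory

Memory bounds for expert advice were initiated in [17] and developed in [13, 14]. With $N$ experts and full feedback, Peng and Rubinstein [13] obtain regret $\tilde O(\sqrt{NT/M})$ for losses fixed in advance. For reactive losses they obtain $\tilde O(\sqrt{NT/M}+\sqrt N\,T/M)$, and they show that about $\sqrt N$ bits are needed for sub-linear regret. They also outline an $\tilde O(N^{1/4}T/\sqrt M)$ bound for binary predictions, and they suggest studying structured experts. Neither reactive bound is below $T/M$ for any $N$. Partial feedback with losses fixed in advance is treated in [5].

Ta and Vu [18] show that finding an $\varepsilon$-optimal threshold in a worst-case stream takes $\Omega(1/\varepsilon)$ bits. In our setting, average regret $\varepsilon$ over a long horizon takes only $\tilde O(1/\sqrt\varepsilon)$ bits.

### 2.3 Techniques

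Hedge-Sketch uses branching experts [1, 8] and the optimistic estimates of Exp3.P [3]. Its changing dyadic partition resembles the q-digest [16]. Crediting an expert with an error allowance is a device from bandit model selection [7]. The sketches are those of Alon, Matias, and Szegedy [2]. Linear sketches can be broken by adaptive inputs [9], and protecting their randomness with noise is the idea of [10].

The new ingredients are that the sketches earn back the error allowances that they trigger, and that a charge on each split pays for later merges. Our lower bounds share two ideas with earlier work: penalizing recent actions within epochs [13], and counting memory states [14].

## 3 SYSTEM MODEL

***Confidence Metric.*** Confidence values have $b$ bits, and we identify them with $\mathcal Z=\{1,\dots,2^b-1\}$. As in [1], the values $Z_1,\dots,Z_T$ are i.i.d. with an unknown distribution $\nu$. A threshold $\theta\in\Theta=\{0,\dots,2^b-1\}$ offloads when $u_t(\theta)=\mathbb 1(Z_t\le\theta)$ equals one.

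***Losses and Feedback.*** In round $t$, accepting the local inference costs $\Phi_t\in[0,1]$ and offloading costs $\Lambda_t\in[0,1]$. The device sees $Z_t$ and chooses $a_t\in\{0,1\}$, where $a_t=1$ means offloading. It observes the two losses only if it offloads. We write $g_t=\Phi_t-\Lambda_t$ for the gain from offloading.

***Reactive Environment.*** The environment knows the algorithm. It chooses $(\Phi_t,\Lambda_t)$ as a randomized function of $Z_t$ and of all earlier confidence values, losses, and decisions. It sees neither the device's memory nor its coins.

***Memory.*** An $M$-bit algorithm enters round $t$ with a state $S_t\in\{0,1\}^M$. It knows $t$, $T$, and $b$, and it can toss fresh coins. Any randomness that it reuses must be stored in the state.

***Regret Minimization.*** The regret is measured on the realized losses:

$$R_T=\mathbb E\Big[\max_{\theta\in\Theta}\sum_{t=1}^T\big(u_t(\theta)-a_t\big)g_t\Big].$$

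Let $R^*(T,M)$ be the smallest worst-case regret of an $M$-bit algorithm, where the worst case is over $\nu$ and the environment.

*Notation:* Let $K=b+\lceil\log_2T\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $K$. Mutual information $I(\cdot\,;\cdot)$ is in nats, and $\|\cdot\|$ is the Euclidean norm.

## 4 A LOWER BOUND FOR REACTIVE COSTS

We hide a small advantage in each of $n=\Theta(M)$ groups of confidence values. Prices move against the device whenever it exploits a group, so it earns little. They do not erase the advantage of the best threshold, because that would require the device's recent decisions to reveal more than it knows. We use the following standard inequality (cf. [19]).

**Lemma 1.** *Let $\omega$ be uniform on $\{\pm1\}^n$, and let $X$ be a random vector with $\|X\|\le\rho$. Then $\mathbb E\langle\omega,X\rangle\le\rho\sqrt{2I(\omega;X)}$.*

*Proof.* If $X'$ is a copy of $X$ independent of $\omega$, then $\mathbb E e^{\lambda\langle\omega,X'\rangle}\le e^{\lambda^2\rho^2/2}$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb E\langle\omega,X\rangle\le I(\omega;X)+\lambda^2\rho^2/2$. Optimize over $\lambda>0$. □

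Let $Z_t$ be uniform on $\{1,\dots,4n\}$. Divide these values into $n$ consecutive groups of four, and give the values in each group the signs $+,-,-,+$ in order. Let $j_t$ and $s_t$ be the group and the sign of $Z_t$, and put $x_t=s_t(2a_t-1)\in\{\pm1\}$. The environment draws $\omega$ uniformly from $\{\pm1\}^n$ before round 1.

**Lemma 2.** *Suppose that $\gamma_t\in\mathbb R^n$ is determined before $Z_t$ is drawn, and that $g_t$ has mean $s_t\gamma_t(j_t)$ given $\omega$, the past, $Z_t$, and $a_t$. Then*

$$R_T\ge\sum_{t=1}^T\mathbb E\Big[\frac{\langle\omega,\gamma_t\rangle}{4n^2}-\frac{x_t\gamma_t(j_t)}2\Big].\tag{1}$$

*Proof.* Let $\theta_j$ be the first value of group $j$ if $\omega_j=1$, and the third value otherwise. The signs in a complete group sum to zero, so $\mathbb E[u_t(\theta_j)g_t]=\mathbb E[\omega_j\gamma_t(j)]/(4n)$. Averaging over $j$ gives the first term. For the second, use $a_ts_t=(s_t+x_t)/2$ and $\mathbb E[s_t\gamma_t(j_t)]=0$. □

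**Theorem 1.** *Let $M\ge1$ and $n=45M$. If $2^b>4n$ and $T\ge128n^3$, then every $M$-bit algorithm has $R_T\ge T/(3200n^2)$ in some reactive environment. This holds even if both losses are revealed after every round.*

*Proof.* Set $h=8n$, $L=2nh^2=128n^3$, and $\Delta=1/(200n)$. The environment keeps a tally $X_t\in\mathbb Z^n$, starting from $X_1=0$. After round $t$, it adds $x_t$ to coordinate $j_t$. It then resets the tally to zero if $L$ divides $t$ or if the norm is at least $2h\sqrt n$. Thus $\|X_t\|<2h\sqrt n$. The losses are

$$\Phi_t\sim\text{Bernoulli}\big(\tfrac12+\Delta s_t\omega_{j_t}\big),\qquad \Lambda_t=\tfrac12+\Delta s_tX_t(j_t)/h\in(0,1).$$

Given $\omega$, the pairs $(Z_t,\Phi_t)$ are i.i.d. Lemma 2 applies with $\gamma_t=\Delta(\omega-X_t/h)$.

We first bound the device's gain. Let $\Psi(X)=\langle\omega,X\rangle-\|X\|^2/(2h)$. Adding $x_t$ to coordinate $j_t$ changes $\Psi$ by

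$$x_t\gamma_t(j_t)/\Delta-1/(2h).$$

We always have $\Psi\le nh/2$, and $\Psi(X)\le0$ when $\|X\|\ge2h\sqrt n$. Now telescope between resets. At most $\lceil T/L\rceil\le2T/L$ segments end at a multiple of $L$ or at $T$, and all other segments end with $\Psi\le0$. Therefore, on every sample path,

$$\sum_t x_t\gamma_t(j_t)\le\Delta\Big(\frac T{2h}+\frac{Tnh}{L}\Big)=\frac{\Delta T}{8n}.\tag{2}$$

We next bound what the tally reveals about $\omega$. Fix $t$, and let $t_0\le t$ be the latest round with $t_0\equiv1\pmod L$. Since $X_{t_0}=0$, the vector $X_t$ is determined by $S_{t_0}$ together with $Z_r$, $\Phi_r$, and the device's coins for $t_0\le r<t$.

Apply the chain rule to these variables in time order. The state contributes at most $M\ln2$. The confidence values and the coins contribute nothing. Each $\Phi_r$ contributes at most the divergence of $\text{Bernoulli}(\frac12+\Delta)$ from $\text{Bernoulli}(\frac12)$, which is at most $4\Delta^2$. Hence

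$$I(\omega;X_t)\le M\ln2+4\Delta^2L\le n/32.$$

Lemma 1 gives $\mathbb E\langle\omega,X_t\rangle\le nh/2$, so $\mathbb E\langle\omega,\gamma_t\rangle\ge\Delta n/2$. Substituting this and (2) in (1), we obtain

$$R_T\ge\frac{\Delta T}{8n}-\frac{\Delta T}{16n}=\frac T{3200n^2}.$$

This is an average over $\omega$, so some fixed $\omega$ attains it. □

## 5 THE HEDGE-SKETCH ALGORITHM

### 5.1 Algorithm Design

Hedge-Sketch groups the thresholds into $\tilde O(m)$ cells and runs exponential weights on the cells. Every cell with more than one threshold has probability at most $1/m$ and holds at most a $1/m$ share of the weight. A cell's score must keep up with the best threshold inside it. Granting the cell one unit for each sample that it receives would achieve this, at a total cost of $T/m$.

Instead, a random sketch monitors the inside of the cell. The device bets on the sketch by shifting its offloading probability by $\tilde O(1/m)$. When the sketch finds a discrepancy, the cell gets a bonus, and the bet has already paid for it. The shift is so small that the environment needs about $m^2$ samples in the cell to learn anything about the sketch. The sketch is then replaced, with an unpaid bonus of $\tilde O(m)$. Thus the unpaid allowance per sample falls from $1$ to $\tilde O(1/m)$.

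For an integer $1\le m\le\sqrt T$, the parameters are

$$\tau=mK,\quad J=28Kb,\quad A=80bJ,\quad B=4bm,\quad \alpha_i=\frac{80b\,2^{-i}}m,\quad \eta=\frac1{\lceil\sqrt T+4KB\rceil}.$$

***Cells.*** The cells form a partition of $\Theta$ into dyadic intervals. A cell $v$ has a depth $k(v)$, which is $0$ for $\Theta$ and $b$ for a singleton, and a score $G_v$. Its weight and share are

$$w_v=4^{-k(v)}e^{\eta G_v},\qquad q_v=w_v/W,\qquad\text{where } W=\sum_vw_v.$$

The values $Z_1,\dots,Z_\tau$ are stored. The procedure **Rebalance** applies the following operations until neither is possible.

– *Merge.* Suppose that two sibling cells each have share at most $1/(30m)$, and that their parent contains no stored value. Replace them by the parent, whose score is the larger of their scores plus $KB$.

– *Split.* Suppose that a non-singleton cell $v$ has share above $1/m$. Replace it by its two halves, each with score $G_v+KB$.

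***Sketches.*** A sketch belongs to a cell and has an integer *class* $i$. For each depth $k=1,\dots,b$, it holds $28K$ random functions $\xi_j:\Theta\to\{\pm1\}$. Each of these is constant on the dyadic intervals of depth $k$, and its values on those intervals are uniform and four-wise independent. Such a function has an $O(b)$-bit seed [2]. All $J$ functions are drawn independently when the sketch is opened.

The sketch also holds counters $Y_1,\dots,Y_J$ and an age $C$, all initially zero. When Rebalance removes a cell, it deletes that cell's sketches.

***Types of Rounds.*** Let $v_t$ be the cell containing $Z_t$, and define

$$q_t=q_{v_t},\qquad F_t=\sum_{v:\,\max v\ge Z_t}q_v,\qquad f_t=\min(F_t,1-F_t).$$

Round $t$ is *exact* if $v_t$ is a singleton. Otherwise, it is *sketched* if $f_t\ge2A/m$ and $q_t\ge1/T$, and it is *coarse* if not.

**Algorithm 1: Hedge-Sketch**

Accept the first $\tau$ samples. Take the coarsest dyadic partition in which their confidence values are singletons, set all scores to zero, and Rebalance. Then, in each round $t>\tau$:

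1. Set $p_t=\max(F_t,6\eta)$, $d_t=\lceil2/p_t\rceil$, and $\delta_t=\beta_t=0$.
2. If the round is sketched, let $i=\lceil\log_2(1/q_t)\rceil$. Use the class-$i$ sketch of $v_t$, opening one if needed, and set $\delta_t=\alpha_i\sum_jY_j\xi_j(Z_t)$.
3. Choose *probe*, *plain offload*, or *accept* with probabilities $1/d_t$, $\;p_t+\delta_t-1/d_t$, and $1-p_t-\delta_t$. The first two outcomes both offload.
4. After a probe, set $\hat g_t=\pm d_t$ with probabilities $(1\pm g_t)/2$. Otherwise set $\hat g_t=0$. Let $\tilde g_t=\hat g_t+\eta d_t$.
5. If the round is coarse, set $\beta_t=|\hat g_t|$.
6. If the round is sketched, add $\xi_j(Z_t)\hat g_t$ to each $Y_j$ and add $\lceil1/f_t\rceil$ to $C$. The sketch *fires* if $\max_j|Y_j|\ge m$. Otherwise, it *expires* if $C\ge m^2/A^2$. If it fires or expires, delete it and set $\beta_t=B$.
7. Add $\tilde g_t$ to $G_v$ for every cell with $\max v\ge Z_t$. Add the bonus $\beta_t$ to $G_{v_t}$. Rebalance.

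A cell has at most $K$ sketches, one per class. In a sketched round, $2^{-i}\le q_t<2^{1-i}$ and $q_t\le1/m$, and we have

$$p_t=F_t,\qquad|\delta_t|\le A2^{-i}\le A/m\le f_t/2,\qquad d_t\le m.\tag{3}$$

Since $1/d_t\le p_t/2$, the probabilities in step 3 are valid.

Let $\mathbb E_t$ condition on everything determined before step 3 of round $t$, including $g_t$. In every round,

$$\mathbb E_t\hat g_t=g_t,\quad\mathbb E_t|\hat g_t|=1,\quad\mathbb E_t\hat g_t^2=d_t,\quad F_td_t\le3,\quad\eta d_t\le\tfrac12.\tag{4}$$

We also have $\eta KB\le1/4$, $\eta|\tilde g_t|\le1$, and $\eta\beta_t\le1$.

### 5.2 Regret Analysis

In this subsection, sums over $t$ run from $\tau+1$ to $T$. We first show that changing the partition adds nothing to the regret. A split discards part of a large weight, while a merge inflates only a small one.

**Lemma 3.** *Rebalance terminates, and the state has $O(mK^6)$ bits. The final scores satisfy*

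$$\max_vG_v\le\frac{2b}\eta+\sum_t\big(F_t\tilde g_t+\eta F_t\tilde g_t^2+5q_t\beta_t\big).\tag{5}$$

*Proof.* A split replaces $w_v$ by a total weight of at most $e^{1/4}w_v/2\le2w_v/3$, so it lowers $\ln W$ by at least $1/(3m)$. A merge raises $\ln W$ by at most $(4e^{1/4}-1)/(30m)\le1/(6m)$.

The partition always refines the initial one, so the total number of merges never exceeds the total number of splits. The cumulative effect of Rebalance on $\ln W$ is therefore non-positive. A call that ran forever would drive $W$ to zero. This is impossible, because $W\ge4^{-b}\exp(\eta\max_vG_v)$ and neither operation lowers the largest score.

The score update in step 7 multiplies $W$ by

$$1+F_t(e^{\eta\tilde g_t}-1)+q_te^{\eta\tilde g_t}(e^{\eta\beta_t}-1)\le\exp\big(\eta F_t\tilde g_t+\eta^2F_t\tilde g_t^2+5\eta q_t\beta_t\big).$$

Here we used $e^y\le1+y+y^2$ for $y\le1$, and $e(e^y-1)\le5y$ for $0\le y\le1$. Initially $W\le1$, so (5) follows.

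After Rebalance, every pair of sibling cells contains a stored value or a cell with share above $1/(30m)$. There are at most $\tau+30m$ such pairs. Every internal node of the partition tree lies above one of them, so there are at most $b(\tau+30m)+1=O(mK^2)$ cells.

Each cell has at most $K$ sketches, and each sketch takes $O(JK)=O(K^3)$ bits. The scores are integer multiples of $\eta$. They are at least $-T/\eta$, and the bound on $W$ above keeps them below $O((T+b)/\eta)$. Each score therefore takes $O(K)$ bits. □

For a sketch and a set $I\subseteq\Theta$, let $H(I)$ be the sum of $\mathbb 1(Z_t\in I)\hat g_t$ over the rounds that have used the sketch so far. The sketch *fails* if $|H(I)|\ge4m$ after one of its updates, for some dyadic interval $I$ of positive depth. Let $\mathcal F$ be the event that some sketch fails. The next lemma is the only place where we use the secrecy of the memory.

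**Lemma 4.** *In every reactive environment, and conditionally on the first $\tau$ rounds, $\mathbb P(\mathcal F)\le8/T^2$.*

*Proof.* See Appendix A. □

**Lemma 5.** *For every $\theta\in\Theta$, the final scores satisfy*

$$\sum_tu_t(\theta)\tilde g_t\le\max_vG_v+KB+mT\,\mathbb 1(\mathcal F).$$

*Proof.* Call $-H(\{z>\theta\})$ the *debt* of a sketch. The set $\{z>\theta\}$ is a disjoint union of at most $b$ dyadic intervals of positive depth. Hence, outside $\mathcal F$, every debt is at most $4bm=B$.

Let $v$ denote the current cell of $\theta$. Outside $\mathcal F$, we show by induction that the running sum of $u_t(\theta)\tilde g_t$ is at most $G_v$ plus the debts of the open sketches of $v$.

If $Z_t\notin v$, or if $v$ is a singleton, both sides change by the same amount. Otherwise, step 7 adds $\tilde g_t$ to $G_v$, and

$$u_t(\theta)\tilde g_t-\tilde g_t=-\mathbb 1(Z_t>\theta)\tilde g_t\le-\mathbb 1(Z_t>\theta)\hat g_t.$$

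In a coarse round, this is at most the bonus $|\hat g_t|$. In a sketched round, the right side is exactly the change in debt. When a sketch fires or expires, the bonus $B$ replaces its debt. When $v$ is split or merged, the added $KB$ replaces at most $K$ debts. This completes the induction, and the debts remaining at the end total at most $KB$.

On $\mathcal F$, the same argument applies after adding the amounts by which debts exceed $B$. By (3), these total at most $mT$. □

It remains to show that the bets pay for all but $\tilde O(T/m^2)$ of the bonuses.

**Lemma 6.** *Condition on first $\tau$ rounds for which every dyadic interval $I$ with $\nu(I)>1/m$ contains a stored value. Then*

$$\mathbb E\sum_t\big(5q_t\beta_t-\delta_t\hat g_t\big)=O\big(K^8T/m^2\big).$$

*Proof.* A non-singleton cell contains no stored value, so its probability is at most $1/m$. Given the past, $F_t$, $f_t$, and the type of the round depend only on $v_t$. We write $F_v$ and $f_v$ for their values when $v_t=v$. The intervals $(F_v-q_v,F_v]$ partition $(0,1]$.

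First consider coarse rounds, in which $\mathbb E_t\beta_t=1$ and $\delta_t=0$. The non-singleton cells with $f_v<2A/m$ have total share at most $(4A+1)/m$. Rounds with $q_t<1/T$ contribute at most $5$ in total. The expected contribution of coarse rounds is therefore at most $5+5(4A+1)T/m^2$.

Next consider one sketch of class $i$, with final counters $Y_j$. Expanding the increments of $Y_j^2$ gives

$$\sum_t\delta_t\hat g_t=\frac{\alpha_i}2\sum_jY_j^2-\frac{\alpha_iJ}2\sum_t\hat g_t^2,\tag{6}$$

where $t$ ranges over the rounds that use this sketch. These rounds produce at most one bonus, whose cost is $5q_tB\le10B2^{-i}$.

If the sketch fires, the first term of (6) is at least $\alpha_im^2/2=10B2^{-i}$, which covers this cost. If it expires, then $\sum_t2/f_t\ge m^2/A^2$, and so

$$10B2^{-i}\le\frac{80bA^2}m\sum_t\frac{q_t}{f_t}.$$

For the last term of (6), equation (4) gives

$$\mathbb E_t\Big[\frac{\alpha_iJ}2\hat g_t^2\Big]\le\frac{Aq_td_t}{2m}\le\frac{3A}{2m}\cdot\frac{q_t}{f_t}.$$

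Summing over sketches, the sketched rounds contribute at most

$$\frac{82bA^2}m\;\mathbb E\sum_{t\text{ sketched}}\frac{q_t}{f_t}.\tag{7}$$

If $v$ gives a sketched round, then $q_v\le1/m\le f_v/2$. Every $x\in(F_v-q_v,F_v]$ then satisfies $1/m\le\min(x,1-x)\le3f_v/2$. Summing over these cells, if there are any, gives

$$\sum_v\nu(v)\frac{q_v}{f_v}\le\frac3{2m}\int_{1/m}^{1-1/m}\frac{dx}{\min(x,1-x)}\le\frac{3\ln m}m.$$

Since $Z_t$ is independent of the past, (7) is at most $246\,bA^2T\ln m/m^2$. The result follows from $A=O(K^3)$. □

**Theorem 2.** *For $1\le m\le T^{1/4}$, Hedge-Sketch uses $O(mK^6)$ bits. For every $\nu$ and every reactive environment, its regret satisfies*

$$R_T=O\Big(b\sqrt T+\frac{K^8T}{m^2}\Big).$$

*Proof.* We may assume $\tau<T$, since otherwise $R_T\le\tau$ suffices. The condition of Lemma 6 fails with probability at most $2^{b+1}e^{-\tau/m}\le2/T$. This event and the first $\tau$ rounds add at most $\tau+2$ to the regret. From now on, we condition on first $\tau$ rounds that satisfy the condition.

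By (4),

$$\mathbb E_te^{\eta(g_t-\tilde g_t)}\le e^{\eta g_t-\eta^2d_t}\big(1-\eta g_t+\eta^2d_t\big)\le1.$$

Thus $\exp\big(\eta\sum_tu_t(\theta)(g_t-\tilde g_t)\big)$ has mean at most one for each $\theta$. Summing over $\theta$ and applying Jensen's inequality gives

$$\mathbb E\max_\theta\sum_tu_t(\theta)(g_t-\tilde g_t)\le b/\eta.\tag{8}$$

Using (4) and $\tilde g_t^2\le2\hat g_t^2+\frac12$, we also have

$$\mathbb E_t\big[F_t\tilde g_t+\eta F_t\tilde g_t^2\big]\le F_tg_t+10\eta.\tag{9}$$

The device's own gain satisfies

$$\mathbb E_t[a_tg_t]=(p_t+\delta_t)g_t\ge F_tg_t-6\eta+\mathbb E_t[\delta_t\hat g_t].\tag{10}$$

Combining (8)–(10) with Lemmas 3, 4, and 5, the regret after round $\tau$ is at most

$$\frac{3b}\eta+16\eta T+KB+\frac{8m}T+\mathbb E\sum_t\big(5q_t\beta_t-\delta_t\hat g_t\big).\tag{11}$$

The first four terms, together with $\tau+2$, are $O(b\sqrt T+K^3m)$. Since $m\le T/m^2$, Lemma 6 completes the proof. □

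**Corollary 1.** *If $2^b>180\,T^{1/4}$ and $b=O(\log T)$, then for every $M\ge1$,*

$$R^*(T,M)=\tilde\Theta\Big(\sqrt T+\frac T{M^2}\Big).$$

*Proof.* For the upper bound, apply Theorem 2 with the largest $m\le T^{1/4}$ whose memory bound is at most $M$. If there is no such $m$, then $M=O(K^6)$ and the trivial bound $T$ suffices.

For the lower bound, let $\Lambda_t=1/2$ and let the $\Phi_t$ be independent fair bits. Every algorithm has expected gain zero, while the better of the two extreme thresholds gains $\Omega(\sqrt T)$. If $M\le T^{1/4}$ and $T\ge128(45M)^3$, Theorem 1 also gives $\Omega(T/M^2)$. Otherwise, $T/M^2=O(\sqrt T)$. □

## 6 HEDGE-SKETCH WITH PUBLIC MEMORY

Suppose now that the environment sees $S_t$ at the start of round $t$, but not the coins tossed during that round. The quadratic gain then disappears, and the best trade-off is attained by turning the sketches off.

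**Theorem 3.** *Let $2^b>180\sqrt T$ and $b=O(\log T)$. With public memory, the optimal regret of an $M$-bit algorithm is $\tilde\Theta(\sqrt T+T/M)$ for every $M\ge1$.*

*Proof.* For the upper bound, run Algorithm 1 with every non-exact round declared coarse. No sketch is opened, so (11) holds without any secrecy. Its last term is at most $5T/m$, because $q_t\le1/m$ in coarse rounds. Take the largest $m\le\sqrt T$ that fits in memory, as in Corollary 1.

For the lower bound, the $\Omega(\sqrt T)$ term holds as before, so we may assume $M\le\sqrt T$. Use the groups of Section 4 with $n=45M$. The environment computes

$$y_t(j)=\mathbb E[x_t\mid S_t,\ j_t=j],\qquad\sigma_t=\operatorname{sgn}(y_t),\qquad\lambda_t=\frac{\langle\omega,y_t\rangle}{\|y_t\|_1}\in[-1,1],$$

with $\lambda_t=0$ if $y_t=0$. It sets

$$\Phi_t\sim\text{Bernoulli}\big(\tfrac12+\tfrac14s_t\omega_{j_t}\big),\qquad\Lambda_t=\tfrac12+\tfrac14s_t\lambda_t\sigma_t(j_t).$$

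Then $\gamma_t=(\omega-\lambda_t\sigma_t)/4$ is orthogonal to $y_t$, so the second term of (1) has mean zero.

The vector $\operatorname{sgn}(\langle\omega,\sigma_t\rangle)\,\sigma_t$, with ties resolved as $+$, takes at most $2^{M+1}$ values. Lemma 1 therefore gives

$$\mathbb E|\langle\omega,\sigma_t\rangle|\le\sqrt{2n(M+1)\ln2}\le n/2.$$

Hence $\mathbb E\langle\omega,\gamma_t\rangle\ge n/8$, and (1) gives $R_T\ge T/(32n)$. □

## 7 CONCLUSION

We determined, up to logarithmic factors, how much memory an HI device needs when losses react to its decisions. The optimal regret with $M$ bits is $\sqrt T+T/M^2$ if the memory is private, and $\sqrt T+T/M$ if it is public. Square-root regret therefore takes about $T^{1/4}$ bits in the first case and about $\sqrt T$ bits in the second.

These results are asymptotic. The logarithmic factors in Hedge-Sketch are large, and we have not evaluated it numerically. The memory lower bounds use prices that depend on the confidence value, and they do not apply to losses fixed in advance.

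## A PROOF OF LEMMA 4

Fix a round $s$, and consider the sketch opened in that round, if there is one. Let $\mathbb P$ be the law of the real process. Let $\mathbb P_0$ be the law of a modified process in which this one sketch always gives $\delta_t=0$ and never fires. It still updates its counters, and it can still expire or be deleted by Rebalance. The environment and all other sketches follow the same rules in both processes. Under $\mathbb P_0$, the entire trajectory, apart from this sketch's counters, is independent of its sign functions.

Let $\zeta$ be the first round in which the real rules would delete the sketch, or $T$ if there is no such round. Stop both processes in round $\zeta$, after any counter update and before any deletion. Let $\mathcal E$ be the event that the sketch has failed by then. This event is determined by the stopped trajectory and the sign functions.

***Failure in the Modified Process.*** Up to the stopping time, each counter has absolute value below $m$ before an update, and it changes by at most $m$ by (3). Hence $\mathcal E$ implies that, after some round $t$, all counters satisfy $|Y_j|<2m$ while $|H(I)|\ge4m$ for some dyadic interval $I$ of a depth $k\ge1$.

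Fix $t$, and condition on the unstopped $\mathbb P_0$-trajectory without this sketch's counters. This determines $H$. Suppose that such an interval $I$ exists. A counter of depth $k$ equals $Y=\sum_{I'}\xi(I')H(I')$, where $I'$ ranges over the dyadic intervals of depth $k$. Four-wise independence gives

$$\mathbb E Y^2=\sum_{I'}H(I')^2\ge16m^2,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.$$

By the Paley–Zygmund inequality, $|Y|\ge2m$ with probability at least $(3/4)^2/3=3/16$. There are $28K$ independent counters of depth $k$, and $(13/16)^4<1/2$. A union bound over $t$ gives

$$\mathbb P_0(\mathcal E)\le T\,(13/16)^{28K}\le T\,2^{-7K}\le T^{-6}.\tag{12}$$

***Change of Measure.*** Now include the sign functions in the history. The two stopped processes differ only in the three-way choice of step 3, in the rounds that use this sketch. By (3) and $1/d_t\le F_t/2$, the conditional $\chi^2$-divergence of the real choice from the modified one is

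$$\chi_t^2=\frac{\delta_t^2}{F_t-1/d_t}+\frac{\delta_t^2}{1-F_t}\le\frac{3\delta_t^2}{f_t}\le\min\Big(1,\frac{3A^2}{m^2f_t}\Big).$$

Here $\delta_t$ is the value that the real rule computes from the counters. Put $\chi_t^2=0$ in all other rounds. Before its last use, the sketch's age is below $m^2/A^2$. Hence $\sum_{t\le\zeta}\chi_t^2\le3+1=4$ on every path.

Let $\mathcal L_t$ be the likelihood ratio of the stopped real process to the stopped modified process through round $t$. Under $\mathbb P_0$, the process

$$\mathcal L_t^2\Big/\prod_{r\le\min(t,\zeta)}(1+\chi_r^2)$$

is a martingale with mean one. Therefore $\mathbb E_0\mathcal L_T^2\le e^4$. By the Cauchy–Schwarz inequality and (12),

$$\mathbb P(\mathcal E)=\mathbb E_0\big[\mathcal L_T\mathbb 1(\mathcal E)\big]\le e^2\sqrt{\mathbb P_0(\mathcal E)}\le e^2T^{-3}.$$

At most one sketch is opened in each round. A union bound over $s$ gives $\mathbb P(\mathcal F)\le e^2/T^2\le8/T^2$. □
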